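# CONDITIONAL EMPIRICAL PROCESSES WITH UNBOUNDED CURVATURE

Claude

*Autonomous unpublished manuscript*

Stute's Brownian bridge limit for estimates of a conditional distribution function $m(y|x)$ assumes that the curvature in $x$ is bounded uniformly in $y$. For real $X$ and $Y$ with continuous marginals, we show how far this can be relaxed while keeping his whole range of bandwidths. A conditional moment of the curvature of any order $p>1/2$ suffices if the estimate is median-filtered in $y$. A moment of order $1/2$ does not suffice for any estimate, even if the limit is required only at almost all $x$. At a given $x$, and for regular tail bounds on the curvature, we obtain an exact integral test and the optimal rates in Kolmogorov distance. No finite moment guarantees the rate $n^{-2/5}$ for an empirical distribution function whose weights depend only on the $X$-sample.

*AMS subject classifications.* Primary 60F17, 62G20; secondary 62G05, 62G15.

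*Key words and phrases.* Conditional distribution function, invariance principle, lower bound, integral test, median filter.

**1. Introduction and main results.** Consider independent copies $(X_1,Y_1),(X_2,Y_2),\dots$ of a pair of real random variables whose distribution $H$ has continuous marginals. Fix a version of $m(y|x)=\mathbb P(Y\le y|X=x)$. As in Stute (1986), we measure $x$ on the probability scale, so that $X$ is uniform on $[0,1]$. For $0<x_0<1$ write $M=m(\cdot|x_0)$. We identify distribution functions with measures, and $\|\cdot\|$ is the supremum norm.

Let $K$ be a Lipschitz probability density vanishing outside $(-1,1)$, with $\int uK(u)\,du=0$. With $F_n$ the empirical distribution function of the $X_i$, put
$$m_n(y;h)=(nh)^{-1}\sum_{i=1}^n1_{\{Y_i\le y\}}K\left(\frac{F_n(x_0)-F_n(X_i)}{h}\right).$$
For smooth $K$ and bandwidths with $na_n^3\to\infty$ and $na_n^5\to0$, Corollary 2 of Stute (1986) shows that $T_n=m_n(\cdot;a_n)$ satisfies
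$$(1)\qquad (na_n)^{1/2}[T_n-M]\to\Big(\int K^2\Big)^{1/2}B^*\circ M\quad\text{in distribution}$$
at almost all $x_0$, where $B^*$ is a standard Brownian bridge. There are two assumptions. Assumption (A) is a logarithmic modulus of continuity in $y$. Assumption (B) requires that the second derivative $m''(y|x)$ with respect to $x$ be continuous in $x$ and bounded near $x_0$, uniformly in $y$. The latter already fails for $Y=X+\varepsilon$ with exponential $\varepsilon$.

Later work includes Gaussian approximations [Horváth and Yandell (1988)] and function-indexed limit theorems [Portier (2025)]. Portier controls the bias by a Lipschitz condition that is uniform over the index class. Bugni, Canay and Kim (2026) use differentiability in quadratic mean, which allows $o(n^{2/3})$ neighbors. Smoothness that is integrated over $y$ has been paired with integrated losses [Chagny and Roche (2014); Li, Neykov and Balakrishnan (2022)]. Veraverbeke, Gijbels and Omelka (2014) reduce the bias by first removing location and scale. We know of no earlier result that determines how much uniformity in $y$ is needed for (1), or for the rate $n^{-2/5}$ in the supremum norm.

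Let $b(y)$ be the derivative of $m(y|\cdot)$ at $x_0$. Define the *curvature at level $y$* by
$$L(y)=\sup_{x\ne x_0}\frac{|m(y|x)-M(y)-b(y)(x-x_0)|}{(x-x_0)^2},$$
with $L(y)=\infty$ if $b(y)$ does not exist. Under (B), $L$ is bounded. We shall only restrict its tail. Throughout, $\Lambda:(0,1]\to[1,\infty)$ is nonincreasing, $\Lambda(1)=1$, and $\Lambda$ is of one of two types:

(I) $\delta^2\Lambda(\delta)$ is nondecreasing;

(II) $\Lambda(\delta)=\delta^{-1/p}$ with $0<p<1/2$.

ASSUMPTION (B$_\Lambda$). $M$ is continuous and, for some $C_0\ge1$,
$$M\{y:L(y)>C_0\Lambda(\delta)\}\le\delta,\qquad 0<\delta\le1.$$

For continuous $M$, the condition $\int L^p\,dM<\infty$ implies (B$_\Lambda$) with $\Lambda(\delta)=\delta^{-1/p}$. This $\Lambda$ is of type (I) when $p\ge1/2$. Put
$$\Phi_k(t)=\int_t^1[\delta^2\Lambda(\delta)]^{k/5}\,\frac{d\delta}{\delta},\qquad k=1,2,$$
and define
$$r_n=n^{-2/5}\Phi_1(1/n)\quad\text{for type (I)},\qquad r_n=(n^{-1}\ln n)^{2p/(3p+1)}\quad\text{for type (II)}.$$

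The integrand of $\Phi_1$ has a simple meaning. An increment of $m_n(\cdot;h)$ over an interval of $M$-measure $\delta$ has variance about $\delta/nh$. If its endpoints avoid the levels of largest curvature, its bias is about $\Lambda(\delta)h^2$. The best $h$ gives an error of order $n^{-2/5}[\delta^2\Lambda(\delta)]^{1/5}$, and these errors add up over dyadic $\delta$. The levels of large curvature are unknown, and we avoid them by taking medians.

Let $\ell_n=1$ for type (I) and $\ell_n=\ln n$ for type (II). For $n\ge3$ and $j\ge0$ put
$$\delta_j=2^{-j},\qquad\Lambda_j=\Lambda(\delta_j),\qquad h_j=\left(\frac{\ell_n\delta_j}{n\Lambda_j^2}\right)^{1/5},\qquad N_j=nh_j\delta_j.$$
Let $J$ be the largest $j$ with $N_j\ge\ln n$. For $j\le J$, sort those $Y_i$ for which $|F_n(X_i)-F_n(x_0)|\le h_j$. Split them into consecutive *blocks* of $\lceil N_j\rceil$ values, the last block absorbing the remainder. If there are too few values, use a single block. Cutting the line at the smallest value of every block but the first gives left-closed *cells*, each containing one block. For a function $D$, let $\mathcal M_jD$ be equal, on each cell, to the lower median of $D$ over the block in that cell. For $0<a\le h_0$ define
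$$\hat m_n(\cdot;a)=m_n(\cdot;a\wedge h_J)+\sum_{j<J}\mathcal M_j\big[m_n(\cdot;a\wedge h_j)-m_n(\cdot;a\wedge h_{j+1})\big].$$
Without the filters $\mathcal M_j$ this would telescope to $m_n(\cdot;a)$. The constant $C_0$ is not used.

THEOREM 1. *Assume (B$_\Lambda$) at $x_0$.*

(i) *We have $\|\hat m_n(\cdot;n^{-1/5})-M\|=O_{\mathbb P}(r_n)$, uniformly over all $H$ with a given $C_0$.*

(ii) *If $na_n\to\infty$ and $na_nr_n^2\to0$, then $T_n=\hat m_n(\cdot;a_n)$ satisfies (1) in $\ell^\infty(\mathbb R)$.*

For the converse we use a much smaller class. Let $\mathcal H_\Lambda$ consist of the distributions on $[0,1]^2$ with uniform marginals and a density between $1/2$ and $3/2$, for which every $m(y|\cdot)$ is infinitely differentiable and
$$\operatorname{Leb}\Big\{y:\sup_x|m''(y|x)|>\Lambda(\delta)\Big\}\le\delta/2,\qquad0<\delta\le1.$$
These distributions satisfy (A), and (B$_\Lambda$) with $C_0=1$, at every point. By an estimate we mean any measurable function $T_n(y|x)$ of $y$, $x$ and the first $n$ observations.

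THEOREM 2. *There is a constant $c>0$, depending only on $\Lambda$, such that the following holds for every sequence of estimates.*

(i) *If $\Phi_1(0)=\infty$, then for each $0<x_0<1$ there is an $H\in\mathcal H_\Lambda$ with*
$$\limsup_{n\to\infty}\mathbb P\big(\|T_n(\cdot|x_0)-m(\cdot|x_0)\|\ge cr_n\big)\ge c.$$

(ii) *If $\Phi_2(0)=\infty$, there is an $H\in\mathcal H_\Lambda$ for which this inequality holds at almost every $x_0$, with $r_n$ replaced by*
$$s_n=n^{-2/5}\Phi_2(1/n)^{1/2}\quad\text{for type (I)},\qquad s_n=n^{-2p/(3p+1)}\quad\text{for type (II)}.$$

Both integrals diverge for type (II). Note that $H$ does not depend on $n$. When $\Phi_1(0)<\infty$, $r_n$ has the order $n^{-2/5}$, which cannot be improved in the minimax sense [cf. Stone (1980); see also Section 4]. For $\Lambda(\delta)=\delta^{-1/p}$ the optimal rate at a given point is therefore
$$n^{-2/5}\ \ (p>\tfrac12),\qquad n^{-2/5}\ln n\ \ (p=\tfrac12),\qquad(n^{-1}\ln n)^{2p/(3p+1)}\ \ (p<\tfrac12).$$

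COROLLARY 3. *Fix $x_0$, and let $\Lambda$ be of type (I). The following are equivalent.*

(a) *For every sequence with $na_n^3\to\infty$ and $na_n^5\to0$, there are estimates that satisfy (1) whenever (B$_\Lambda$) holds at $x_0$.*

(b) $\displaystyle\int_0^1\Lambda(\delta)^{1/5}\delta^{-3/5}\,d\delta<\infty$.

PROOF. Condition (b) says that $\Phi_1(0)<\infty$, so it implies (a) by Theorem 1. If (b) fails, take $a_n=n^{-1/5}/\Phi_1(1/n)$. Then $na_n^5\to0$, and $na_n^3\to\infty$ because $\Phi_1(1/n)\le\ln n$. Since $(na_n)^{1/2}r_n\to\infty$, Theorem 2 excludes (1). □

As an illustration, consider
$$\Lambda(\delta)=\delta^{-2}\big[1+2\beta^{-1}\ln(1/\delta)\big]^{-\beta},\qquad\beta>0.$$
Here (b) holds if and only if $\beta>5$. The estimate built with $\beta=6$ satisfies (1) for all of Stute's bandwidths as soon as $M$ is continuous and $\int L^p\,dM<\infty$ for some unknown $p>1/2$.

On the other hand, take $\beta=5/2$ and $a_n=n^{-1/5}\Phi_2(1/n)^{-1/2}$, which is one of Stute's bandwidth sequences. By Theorem 2(ii), every sequence of estimates violates (1) at almost all $x_0$ for some $H\in\mathcal H_\Lambda$. Yet all members of this class satisfy
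$$\int_0^1\sup_x|m''(y|x)|^{1/2}\,dy<\infty.$$

Under a mild condition on the density, both suprema in (B) may be replaced by integrals.

COROLLARY 4. *Let $H$ have uniform marginals and a density in $L^q$ for some $q>2$. Suppose that, for almost all $y$, $m(y|\cdot)$ is an indefinite integral of a function of total variation $v(y)$, where $\int_0^1v(y)\,dy<\infty$. Then at almost all $x_0$ the estimate with $\beta=6$ satisfies (1) whenever $na_n\to\infty$ and $na_n^5\to0$.*

PROOF. As a function of $x_0$, $L(y)$ is bounded by a multiple of the Hardy–Littlewood maximal function of the measure $|m''(y|\cdot)|$. By the weak type inequality, $\{(x_0,y):L(y)>t\}$ has area $O(1/t)$. By Hölder's inequality its $H$-measure is $O(t^{-(1-1/q)})$. Thus $\int L^p\,dH<\infty$ for $1/2<p<1-1/q$. For almost all $x_0$ it follows that $\int L^p\,dM<\infty$, and $M$ has a density. □

**2. A proper distribution function.** Write $\hat m_n=\hat m_n(\cdot;a_n)$. Let $\hat m_n^*(y)$ be $0$ for $y<\min Y_i$ and $1$ for $y\ge\max Y_i$. In between, let it be $\sup_{z\le y}\hat m_n(z)$, truncated to $[0,1]$. This is a distribution function. Under the assumptions of Theorem 1(ii) it also satisfies (1).

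To see this, write $\hat m_n=M+\epsilon V_n$ with $\epsilon=(na_n)^{-1/2}$. By (1), $V_n$ is stochastically bounded and asymptotically equicontinuous with respect to $|M(y)-M(z)|$. It is also uniformly $o_{\mathbb P}(1)$ on sets where $M\wedge(1-M)$ is uniformly $o_{\mathbb P}(1)$.

If $z\le y$ and $\hat m_n(z)>\hat m_n(y)$, then $M(y)-M(z)\le2\epsilon\|V_n\|$, and the excess is at most $\epsilon|V_n(z)-V_n(y)|$. Next, $\hat m_n$ can leave $[0,1]$ only where $M\wedge(1-M)\le\epsilon\|V_n\|$, and then by at most $\epsilon|V_n|$. Finally, $M(\min Y_i)$ and $1-M(\max Y_i)$ are $O_{\mathbb P}(r_n)=o_{\mathbb P}(\epsilon)$, by (3) and Lemma 8 below. Hence $\|\hat m_n^*-\hat m_n\|=o_{\mathbb P}(\epsilon)$.

In particular, Stute's distribution-free Kolmogorov bands keep their width and their asymptotic level when they are centered at $\hat m_n^*$.

**3. Weighted empirical distributions.** A change of kernel or bandwidth cannot replace the filters. Consider any estimate
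$$T_n(y)=\sum_{i=1}^nw_i1_{\{Y_i\le y\}},$$
where the $w_i$ are real functions of $n$, $x_0$ and $X_1,\dots,X_n$. This covers Stute's estimates, as well as nearest neighbor and local polynomial estimates whose tuning does not use the $Y_i$ or $y$.

THEOREM 5. *Let $0<p<\infty$ and $Y=X+\varepsilon$, where $\varepsilon$ is independent of $X$ and has the standard gamma distribution with shape $\gamma=2p/(p+1)$. Then (B$_\Lambda$) holds at every $x_0$ with $\Lambda(\delta)=\delta^{-1/p}$. There is a $c=c(p)>0$ such that, for all $x_0$, all $n$ and all weights as above,*
$$\mathbb P\big(\|T_n-M\|\ge cn^{-2p/(5p+1)}\big)\ge c.$$

For every $p$ this is slower than $r_n$ by a power of $n$. For exponential errors the bound is $n^{-1/3}$, while $\hat m_n$ attains $n^{-2/5}$.

PROOF. The distribution function $G$ of $\varepsilon$ satisfies $|G^{(k)}(t)|\le Ct^{\gamma-k}$ for $t>0$ and $k=0,1,2$. Consequently
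$$|G(t-u)-G(t)+G'(t)u|\le Ct^{\gamma-2}u^2.$$
Indeed, use Taylor's formula if $|u|\le t/2$, and bound the three terms separately otherwise. Thus $L(x_0+t)\le Ct^{\gamma-2}$. Since $G(t)\le Ct^\gamma$ and $(2-\gamma)/\gamma=1/p$, we obtain (B$_\Lambda$).

For the lower bound we use a deconvolution kernel [cf. Stefanski and Carroll (1990)] as a test function. Let $\chi$ be smooth, supported by $[1,2]$, with integral one. Put $\hat\chi(s)=\int\chi(v)e^{\mathrm ivs}dv$, $h=n^{-1/(2\gamma+1)}$ and
$$g(y)=\int\chi(v)(1-\mathrm iv/h)^\gamma e^{\mathrm iv(y-x_0)/h}\,dv.$$
Then $\mathbb E[g(Y)|X=x]=\hat\chi((x-x_0)/h)$. Each derivative of $\chi(v)(h-\mathrm iv)^\gamma$ is bounded uniformly in $0<h\le1$, so $\int|g'|\le Ch^{-\gamma}$.

Let $D(y)=\sum w_im(y|X_i)-M(y)$. Integration by parts gives
$$\Big|\sum w_i\hat\chi((X_i-x_0)/h)-1\Big|=\Big|\int g\,dD\Big|\le Ch^{-\gamma}\|D\|.$$
By Markov's inequality, with probability at least $1/2$,
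$$\sum|\hat\chi((X_i-x_0)/h)|^2\le Cnh=Ch^{-2\gamma}.$$
On this event the Cauchy–Schwarz inequality yields $s:=\|D\|+(\sum w_i^2)^{1/2}\ge ch^\gamma$.

Now condition on the $X_i$. The second moment of $T_n(y)-M(y)$ is
$$D(y)^2+\sum w_i^2m(y|X_i)[1-m(y|X_i)].$$
This is at least $cs^2$ either at $y=2$ or at a near maximizer of $|D|$. The fourth moment is at most $Cs^4$. The Paley–Zygmund inequality completes the proof, since $h^\gamma=n^{-2p/(5p+1)}$. □

**4. Lemmas and proofs.** We begin with Theorem 1 and assume (B$_\Lambda$). Constants $c,C$ depend only on $K$, $\Lambda$ and $C_0$. Put $W_h=[x_0-2h,x_0+2h]$, and let $n$ be so large that $W_{h_0}\subset[0,1]$.

Both types satisfy $\Lambda(\delta/2)\le C\Lambda(\delta)$. Hence $ch_j\le h_{j+1}\le h_j$ and $cN_j\le N_{j+1}\le N_j/2$. With $\lambda_j=(\delta_j^2\Lambda_j)^{1/5}$ and $e_j=\Lambda_jh_j^2$ we have
$$(2)\qquad e_j=(\ell_n/n)^{2/5}\lambda_j,\qquad N_j=\ell_n(\delta_j/e_j)^2,\qquad\sigma_j:=(\delta_j/nh_j)^{1/2}=e_j\ell_n^{-1/2}.$$
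Moreover,
$$(3)\qquad2^J\le n^{2/3},\qquad e_j\le\delta_j\ \ (j\le J),\qquad\delta_J+\sum_{j\le J}e_j\le Cr_n.$$
The first two claims follow from $N_j\ge\ln n$. For the third, note that $N_J\le C\ln n$. For type (I), the $e_j$ are nonincreasing with sum at most $Cr_n$. Also $J\ge c\ln n$, because $N_j\ge n^{4/5}\delta_j^2$. Thus $\delta_J\le Ce_J(\ln n)^{1/2}\le CJe_J\le Cr_n$. For type (II), the $e_j$ increase geometrically, and (2) shows that $e_J$ and $\delta_J$ both have the order $r_n$.

Let $H_n$ be the empirical measure of the sample. For a rectangle $Q$, let $\omega(Q)$ be the supremum of $n|H_n(R)-H(R)|$ over rectangles $R\subset Q$.

LEMMA 6. (a) *If $nH(Q)\le N$, then $\mathbb E\omega(Q)^2\le CN$ and*
$$\mathbb P\big(\omega(Q)>C(\sqrt{Nt}+t)\big)\le e^{-t},\qquad t\ge1.$$

(b) *If $l\le J$ and $nH(Q_j)\le C'N_j$ for $j\le l$, then, with $C$ depending also on $C'$,*
$$\mathbb P\Big(\sum_{j\le l}N_j^{-1/2}\omega(Q_j)>C(l+1+t)\Big)\le e^{-t},\qquad t>0.$$

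PROOF. The subrectangles of $Q$ form a Vapnik–Chervonenkis class with envelope $1_Q$. The moment bound is the maximal inequality for such classes [van der Vaart and Wellner (1996), Theorems 2.6.7 and 2.14.1].

We next use Bousquet's (2002) inequality. Let $S=\sup_f\sum_i[f(X_i,Y_i)-\mathbb Ef]$ over a countable class with $|f-\mathbb Ef|\le b$ and $n\operatorname{var}f\le v$. Then
$$\mathbb P\big(S>\mathbb ES+\sqrt{2t(v+2b\mathbb ES)}+bt/3\big)\le e^{-t}.$$
Our suprema reduce to countable ones, and (a) follows.

The sum in (b) is such an $S$, with $f=\sum_{j\le l}\pm N_j^{-1/2}1_{R_j}$ and $R_j\subset Q_j$. Since $N_{j+1}\le N_j/2$ and $N_l\ge1$, we may take $b\le C$. Furthermore $\mathbb ES\le C(l+1)$ and
$$n\mathbb Ef^2\le C'\sum_{j,k\le l}(N_jN_k)^{-1/2}N_{j\vee k}\le C(l+1).\qquad\square$$

Put $K_{n,h}(x)=K([F_n(x_0)-F_n(x)]/h)$. As in Stute's tightness proof, we separate integration against $H_n-H$ from integration against $H$:
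$$m_n(\cdot;h)-M=\zeta_h+\rho_h,\qquad\zeta_h=\xi_h+\theta_hM,$$
where
$$\xi_h(y)=h^{-1}\int K_{n,h}(x)1_{\{z\le y\}}(H_n-H)(dx,dz),\qquad\theta_h=h^{-1}\int_0^1K_{n,h}(x)\,dx-1,$$
$$\rho_h(y)=h^{-1}\int_0^1K_{n,h}(x)[m(y|x)-M(y)]\,dx.$$
For $h\le h_0$ let
$$\Delta_h=h^{-1}\sup_{x\in W_h}|F_n(x)-F_n(x_0)-(x-x_0)|.$$
By Lemma 6, $\mathbb E\Delta_h^2\le C/nh$.

Suppose that $\Delta_h\le1/2$. Then $K_{n,h}$ vanishes outside $W_h$ and differs from $K((x_0-\cdot)/h)$ by at most $C\Delta_h$. In particular $|\theta_h|\le C\Delta_h$. From $K(s)=\int_{-1}^1K'(u)1_{\{u\le s\}}du$ we also get
$$(4)\qquad\xi_h(y)=h^{-1}\int_{-1}^1K'(u)\,(H_n-H)\big(W_{h,u}\times(-\infty,y]\big)\,du.$$
Here $W_{h,u}=\{x\in W_h:F_n(x)\le F_n(x_0)-hu\}$. This interval starts at $x_0-2h$ and ends within $h\Delta_h$ of $x_0-hu$.

Let $\mu_h$ be the distribution of $Y$ given $|X-x_0|\le h$. The measures $\mu_h$ and $M$ may be mutually singular, so (B$_\Lambda$) need not control $L$ at the observed responses. The next lemma controls the bias there by monotonicity.

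LEMMA 7. *For each $j\le J$ there is a nonrandom open set $E_j$ such that, for $h\le2h_j$,*
$$\|\mu_h-M\|\le C_1\delta_j,\qquad\mu_h(E_j)\le\delta_j/16.$$
*If $h\le h_j$ and $\Delta_h\le1/2$, then*
$$\|\rho_h\|\le C(\delta_j+\Delta_h^2),\qquad\sup_{y\notin E_j}|\rho_h(y)|\le C(e_j+\Delta_h^2).$$

PROOF. Put $L_j=C_0\Lambda(\delta_j/48)$, $G_j=\{L\le L_j\}$ and $t_j=4L_jh_j^2$. By (3), $t_j\le Ce_j\le C\delta_j$. Call the components of $\mathbb R\setminus\overline{G_j}$ *gaps*. Their total $M$-measure is at most $\delta_j/48$. Let $E_j$ be the union of the gaps $U$ with $M(U)>t_j$.

Suppose that $\Psi$ is the continuous distribution function of a measure of mass $\alpha$, and that $|\Psi-\alpha M|\le s$ on $G_j$. This bound extends to $\overline{G_j}$ and holds at $\pm\infty$. By monotonicity, for every gap $U$,
$$(5)\qquad\sup_U|\Psi-\alpha M|\le s+\alpha M(U),\qquad\Psi(U)\le\alpha M(U)+2s.$$

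First take $\Psi=\mu_h$, which is continuous because $Y$ has no atoms. The linear term averages to zero, so $s=t_j$ is admissible. Now (5) gives the first assertion. It also gives $\mu_h(U)\le3M(U)$ for the gaps $U\subset E_j$, and hence the second.

Next take $\Psi=(1+\theta_h)M+\rho_h$. This function is continuous, is nondecreasing since $K\ge0$, and has mass $1+\theta_h\le C$. For $y\in G_j$, choosing $|x-x_0|=(2\sqrt{L_j})^{-1}$ in the definition of $L$ shows that $|b(y)|\le3\sqrt{L_j}$. Since $\int uK(u)\,du=0$,
$$|\rho_h(y)|\le C\big(L_jh^2+\sqrt{L_j}\,h\Delta_h\big)\le C(t_j+\Delta_h^2),\qquad y\in G_j.$$
The remaining assertions follow from (5). □

LEMMA 8. *With probability tending to one, uniformly in $H$, the following hold for all $j\le J$:*

(a) $\Delta_{h_j}\le1/2$;

(b) *every cell of level $j$ has $M$-measure at most $C_2\delta_j$;*

(c) *fewer than half of the values in each block of level $j$ belong to $E_j$.*

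PROOF. Statement (a) fails with probability at most $C\sum\delta_j/N_j\le C/\ln n$. Under (a), level $j$ uses all observations with $|X_i-x_0|\le h_j/2$, and only observations with $X_i\in W_{h_j}$.

Divide the line into consecutive intervals of $M$-measure $(2C_1+10)\delta_j$, followed by a remainder of smaller measure. By Lemma 7, the number of $i$ with $|X_i-x_0|\le h_j/2$ and $Y_i$ in a given full interval is binomial with mean at least $10N_j$. By Chernoff's bound it exceeds $5N_j$, except with probability at most $e^{-N_j}\le1/n$. A block has at most $4N_j$ values. So no cell contains a full interval, and (b) holds with $C_2=4C_1+20$.

The number of $i$ with $X_i\in W_{h_j}$ and $Y_i\in E_j$ is binomial with mean at most $N_j/4$. It is less than $N_j/2$, except with probability at most $e^{-N_j/12}$. This gives (c). The last two steps fail with total probability at most $2^{J+1}/n+(J+1)n^{-1/12}$, which tends to zero by (3). □

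LEMMA 9. *If $a=a_n\le h_0$ and $na\to\infty$, then, uniformly in $H$,*
$$\|\hat m_n(\cdot;a)-M-\zeta_a\|=O_{\mathbb P}\big(r_n+(na)^{-1}\big).$$

PROOF. We work on the event of Lemma 8, intersected with $\{\Delta_a\le1/2\}$. Let $U_j(y)$ be the cell of level $j$ containing $y$, and put
$$Z_j(y)=N_j^{-1/2}\omega\big(W_{h_j}\times U_j(y)\big).$$

Fix $j<J$. Write $h'=a\wedge h_j$, $h''=a\wedge h_{j+1}$ and $D_j=m_n(\cdot;h')-m_n(\cdot;h'')$. If $a\le h_{j+1}$, then $D_j$ and $\zeta_{h'}-\zeta_{h''}$ vanish. Otherwise both bandwidths lie in $[ch_j,h_j]$. For either of them, (4) gives
$$|\zeta_h(z)-\zeta_h(y)|\le C[\sigma_jZ_j(y)+\delta_j\Delta_h],\qquad z\in U_j(y).$$
More than half of the points $z$ of the block in $U_j(y)$ lie outside $E_j$. At these points Lemma 7 bounds $\rho_{h'}(z)$ and $\rho_{h''}(z)$. An interval containing more than half of a list of numbers contains its median. Therefore
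$$(6)\qquad|\mathcal M_jD_j(y)-\zeta_{h'}(y)+\zeta_{h''}(y)|\le C\Big[\sigma_jZ_j(y)+e_j+\sum_{h=h',h''}(\delta_j\Delta_h+\Delta_h^2)\Big].$$
The last sum does not depend on $y$. Since $N_j\ge1$, its expectation is at most $C\sigma_j\le Ce_j$.

Now sum over $j$. The terms $\zeta$ telescope. By Lemma 7 and (3), the remaining bias satisfies $\|\rho_{a\wedge h_J}\|=O_{\mathbb P}(r_n+1/na)$. It thus suffices to show that
$$(7)\qquad\sup_y\sum_{j\le J}\sigma_jZ_j(y)=O_{\mathbb P}(r_n).$$

For $0\le u\le1$ put
$$Q_j(u)=W_{h_j}\times\{z:|M(z)-u|\le(C_2+1)\delta_j\}.$$
Lemma 7 gives $nH(Q_j(u))\le CN_j$. Given $l\le J$ and $y$, choose a multiple $u\in[0,1]$ of $2^{-l}$ within $2^{-l}$ of $M(y)$. Then $W_{h_j}\times U_j(y)\subset Q_j(u)$ for all $j\le l$. There are at most $2^{l+1}$ such values of $u$.

For type (I), Lemma 6(b) shows that, for $t\ge1$,
$$\sup_y\sum_{j\le l}Z_j(y)\le Ct(l+1)\quad\text{for all }l\le J,$$
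except with probability at most $\sum_{l\ge0}(2e^{-t})^{l+1}$. This is small for large $t$. As $\sigma_j=e_j$ is nonincreasing, summation by parts bounds the left side of (7) by $Ct\sum e_j\le Ctr_n$.

For type (II), apply Lemma 6(a) with $t=\ln n\le N_j$, taking $l=j$ above. Except with probability $O(2^J/n)$, we get $\sup_yZ_j(y)\le C(\ln n)^{1/2}$ for all $j\le J$. Now (7) follows from (2) and (3). □

PROOF OF THEOREM 1. By (4) and Lemma 6, $\|\zeta_a\|=O_{\mathbb P}((na)^{-1/2})$ uniformly in $H$. Since $r_n\ge cn^{-2/5}$, Lemma 9 yields (i).

In (ii) we have $a=a_n=o(n^{-1/5})$, so Lemma 9 applies. It remains to find the limit of $(na)^{1/2}\zeta_a$. As $x\to x_0$, $m(y|x)\to M(y)$ for $M$-almost all $y$. Monotonicity and the continuity of $M$ then give $\|m(\cdot|x)-M\|\to0$. Consider
$$\alpha_n(s,y)=(n/a)^{1/2}(H_n-H)\big([x_0-2a,x_0+sa]\times(-\infty,y]\big),\qquad|s|\le2.$$
Its increments over $|s-s'|+|M(y)-M(y')|\le\eta$ are at most $2(na)^{-1/2}\max\omega(Q)$. Here $Q$ ranges over $O(1/\eta)$ horizontal and vertical strips of $W_a\times\mathbb R$, each with $nH(Q)\le C\eta na$ for large $n$. Lemma 6(a), with $t=2\ln(1/\eta)$, shows that $\alpha_n$ is asymptotically equicontinuous.

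Since $\Delta_a\to0$ in probability, (4) now gives, uniformly in $y\le\infty$,
$$(na)^{1/2}\xi_a(y)=\int_{-1}^1K'(u)\alpha_n(-u,y)\,du+o_{\mathbb P}(1).$$
The integral is asymptotically equicontinuous, and it equals the centered version of
$$(na)^{-1/2}\sum_iK((x_0-X_i)/a)1_{\{Y_i\le y\}}.$$
Its covariances tend to $M(y\wedge y')\int K^2$, and its summands are uniformly $o(1)$. By Lindeberg's theorem it converges to $(\int K^2)^{1/2}B\circ M$, with $B$ a standard Brownian motion.

Finally, on $\{2a\le F_n(x_0)\le1-2a\}$ the total mass of $m_n$ is a Riemann sum:
$$1+\xi_a(\infty)+\theta_a=m_n(\infty;a)=(na)^{-1}\sum_{k\in\mathbb Z}K(k/na)=1+O(1/na).$$
Hence $\zeta_a=\xi_a-\xi_a(\infty)M+O_{\mathbb P}(1/na)$, which gives the bridge in (1). □

The proof of Theorem 2 stacks perturbations along a nested sequence of $y$-intervals. In part (i) this sequence is hidden as a random path in a tree. The second moment computation for such paths is familiar from detection problems; see Arias-Castro, Candès, Helgason and Zeitouni (2008). The use of Fatou's lemma to obtain one fixed distribution follows the method of individual lower bounds; see Antos, Györfi and Kohler (2000).

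PROOF OF THEOREM 2. *Step 1: Bumps.* Let $\phi$ be smooth with support in $(-1/2,1/2)$, equal to one on $[-1/4,1/4]$, and with integral zero. For an interval $I$, let $\psi_I$ be continuous, zero outside $I$, one on its middle half, and linear on its two outer quarters. For $j\ge1$ put
$$d_j=\Lambda_{2j}-\Lambda_{2j-2}+2^{-j},$$
so that $\Lambda_{2j}-1\le\sum_{l=1}^jd_l\le\Lambda_{2j}$. Given $\nu\ge1$ and a small $\kappa>0$, define
$$w_j=\left(\frac{4^{-j}}{\nu d_j^2}\right)^{1/5}\le\nu^{-1/5},\qquad\varepsilon_j=\kappa d_jw_j^2=\kappa\nu^{-2/5}(16^{-j}d_j)^{1/5}.$$
Let $j(\nu)$ be the largest $j$ with $\nu^{-2/5}\lambda_{2j}\le4^{-j}$. Then $\varepsilon_j\le\kappa4^{-j}$ for $j\le j(\nu)$. For such $j$, a *bump of level $j$* is a function
$$\pm\varepsilon_j\phi((x-x')/w)\psi_I(y),$$
where $|I|=4^{-j}$, $w_j/2\le w\le w_j$ and $[x'-w/2,x'+w/2]\subset[0,1]$. Its second $x$-derivative is bounded by $4\kappa\|\phi''\|d_j$. Its $y$-derivative $f$ satisfies
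$$|f|\le4\kappa\|\phi\|,\qquad\int f^2\le\eta/\nu,\qquad\text{where }\eta=8\kappa^2\int\phi^2.$$
Fix $\kappa$ so small that $4\kappa\|\phi\|\le1/2$, $\eta\le1/12$, and $4\kappa\|\phi''\|\Lambda_{2j+2}\le\Lambda_{2j}$ for all $j\ge0$. For type (II) require also $\eta<2p/(3p+1)$.

We record the sizes of the bumps. For type (II),
$$(8)\qquad\varepsilon_{j(\nu)}\asymp4^{-j(\nu)}\asymp\nu^{-2p/(3p+1)}.$$
For type (I), let $\nu=n$ and $k\in\{1,2\}$. Then $j(n)\ge c\ln n$ for large $n$, and $\lambda_j$ is nonincreasing. Using $\Lambda_{2j}^{k/5}\le1+\sum_{l\le j}d_l^{k/5}$, we find
$$c\Phi_k(1/n)\le\sum_{j\le j(n)}\lambda_{2j}^k\le C+C\sum_{1\le j\le j(n)}(16^{-j}d_j)^{k/5}.$$
Thus, if $\Phi_k(0)=\infty$, then for each fixed $j'$ and all large $n$,
$$(9)\qquad\sum_{j'<j\le j(n)}\varepsilon_j^k\ge cn^{-2k/5}\Phi_k(1/n),$$
with $c$ independent of $j'$.

*Step 2: Stages.* We construct a random $H$ by putting
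$$m(y|x)=y+\sum_{i\ge1}g_i(x,y),\qquad0\le x,y\le1,$$
where the $g_i$ are independent. Stage $i$ has a sample size $n_i$ and a parameter $\nu_i$, which will be $n_i$ or $n_i/\ln n_i$. Put $j_0=0$ and $j_i=j(\nu_i)$. Each $n_i$ is chosen sufficiently large once the earlier ones are fixed.

The function $g_i$ is a finite sum of bumps of levels $j_{i-1}<j\le j_i$. Their intervals lie in $S_i=[\tau_i,2\tau_i]$, where $\tau_i=4^{-j_{i-1}-1}$. In each construction below, the bumps of one level share one interval $I_j$ and have disjoint $x$-supports. Also, the $y$-derivatives of different bumps have essentially disjoint supports.

These properties ensure that every realization belongs to $\mathcal H_\Lambda$. The $S_i$ are disjoint, so the density lies in $[1/2,3/2]$ and each $m(y|\cdot)$ is smooth. The marginals are uniform because $\int\phi=\int\psi_I'=0$. Let $4^{-j-1}<\delta\le4^{-j}$. The intervals of levels at least $j+2$ have total length less than $\delta/3$. For $y$ outside them,
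$$|m''(y|x)|\le4\kappa\|\phi''\|\Lambda_{2j+2}\le\Lambda_{2j}\le\Lambda(\delta).$$

Let $\pi_i(x_0)$ be the probability in the theorem at $n=n_i$, with $s_n$ in place of $r_n$ for (ii). We regard it as a function of the random $H$. We shall prove that
$$(10)\qquad\mathbb E[\pi_i(x_0)\mid g_l,\ l\ne i]\ge c\quad\text{for infinitely many }i,$$
for the given $x_0$ in (i), and for almost all $x_0$ in (ii). The reverse Fatou lemma then gives $\mathbb E[\limsup_i\pi_i(x_0)\mid g_1,\dots,g_l]\ge c$ for every $l$. By martingale convergence, $\limsup_i\pi_i(x_0)\ge c$ almost surely. This proves (i), and Fubini's theorem gives (ii). Only rational values of $y$ will be used, so the norm in $\pi_i$ may be taken over those values.

From now on we fix all stages but the $i$th and write $n=n_i$.

*Step 3: A given point.* Let $g_i=0$ with probability $1/2$. Otherwise choose $g_i$ uniformly from a finite family, specified below, whose members all satisfy $\|g_i(x_0,\cdot)\|\ge2cr_n$. Let $f,\tilde f$ be the $y$-derivatives of two independent choices from this family. It suffices to show that
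$$(11)\qquad\mathbb E\exp\Big(n\int f\tilde f\Big)\le2.$$
Indeed, when $g_i=0$ the density is one on $[0,1]\times S_i$. The $\chi^2$-divergence of the mixture of alternatives from this null distribution of the sample is therefore $\mathbb E(1+\int f\tilde f)^n-1$. Under (11) it is at most one, so the total variation distance is at most $1/2$. Every test between the two then has average error at least $1/4$. An estimate with error less than $cr_n$ decides correctly whether $g_i=0$, and (10) follows.

For type (I) take $\nu_i=n$. Start with $I_{j_{i-1}+1}=S_i$. Choose $I_{j+1}$ at random among the two middle quarters of $I_j$, and put
$$g_i(x,y)=\sum_{j_{i-1}<j\le j_i}\varepsilon_j\phi((x-x_0)/w_j)\psi_{I_j}(y).$$
At the center of $I_{j_i}$ all the $\psi_{I_j}$ equal one, so (9) with $k=1$ gives the required separation. The derivatives $\psi_I'$ belonging to different intervals of the tree have essentially disjoint supports. Hence $n\int f\tilde f\le\eta Z$, where $Z$ is the number of intervals common to the two paths. Since $\mathbb P(Z\ge l)\le2^{1-l}$,
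$$\mathbb Ee^{\eta Z}\le\sum_{l\ge1}2^{-l}e^{\eta l}\le2.$$

For type (II) take $\nu_i=n/\ln n$. Divide $S_i$ into $R=\tau_i4^{j_i}$ equal intervals. Let $g_i$ be one positive bump of level $j_i$, centered at $x_0$, on a randomly chosen one of these intervals. The separation follows from (8). The left side of (11) is at most $1+n^\eta/R$, which is at most two for large $n$ by (8).

The same test with one fixed bump of level one and $\nu=n$ gives the minimax lower bound $cn^{-2/5}$ for every $\Lambda$, as mentioned in Section 1.

*Step 4: Almost all points.* For either type take $\nu_i=n$, and fix one path $(I_j)$ of the tree in Step 3. At level $j$, divide the $x$-interval $[0,1]$ into $\lceil1/w_j\rceil$ equal parts. Place a bump on each part, with interval $I_j$ and an independent uniform sign. If $y_i$ is the center of $I_{j_i}$, then
$$m(y_i|x_0)=y_i+\Sigma,\qquad\Sigma=\sum_{j_{i-1}<j\le j_i}\chi_jc_j(x_0).$$
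Here $\chi_j$ is the sign of the part containing $x_0$, and $c_j(x_0)$ is nonrandom. We have $c_j(x_0)=\varepsilon_j$ when $x_0$ lies in the middle half of that part. Put $V=\sum c_j(x_0)^2$.

Let $O_i$ be the set of $x_0$ for which the levels with this middle-half property carry at least a quarter of $\sum\varepsilon_j^2$. The fraction they carry lies in $[0,1]$, and its average over any fixed interval $U\subset[0,1]$ tends to $1/2$ as $i\to\infty$. Thus $\liminf_i\operatorname{Leb}(O_i\cap U)\ge|U|/3$. The set $\limsup_iO_i$ therefore fills at least a third of every such interval. By Lebesgue's density theorem it has full measure. For $x_0\in O_i$, we have $V^{1/2}\ge cs_n$ by (8), or by (9) with $k=2$.

Since the density perturbations have disjoint supports, the likelihood factorizes over the signs. The signs are thus independent given the data. Draw a conditionally independent copy $(\chi_j')$ from their posterior distribution, with corresponding sum $\Sigma'$.

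When all other signs are fixed, the two sample distributions corresponding to $\chi_j=\pm1$ have $\chi^2$-divergence at most $e^{8\eta}-1\le1$. Any guess of $\chi_j$ from the data is consequently wrong with probability at least $1/4$. In particular $\mathbb P(\chi_j\ne\chi_j')\ge1/4$. Given the data, the differences $\chi_j-\chi_j'$ are independent, symmetric and bounded by two. It follows that
$$\mathbb E(\Sigma-\Sigma')^2\ge V,\qquad\mathbb E(\Sigma-\Sigma')^4\le48V^2.$$
By the Paley–Zygmund inequality, $\mathbb P(|\Sigma-\Sigma'|\ge V^{1/2}/2)\ge3/256$. Finally, $\Sigma$ and $\Sigma'$ have the same joint distribution with the data, so
$$\mathbb P\big(|T_n(y_i|x_0)-y_i-\Sigma|\ge V^{1/2}/4\big)\ge3/512.$$
This proves (10) for $x_0\in\limsup_iO_i$. □

**5. Concluding remark.** The integral test in Corollary 3 is exact at a prescribed point. If (1) is required only at almost all points, our results locate the threshold $p=1/2$ but leave a logarithmic gap. In the example following Corollary 3, (1) can be achieved for all of Stute's bandwidths when $\beta>5$, and cannot when $\beta\le5/2$. We have not decided the almost everywhere question for $5/2<\beta\le5$, nor have we treated vector responses.
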